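# Aggressive MIRA with Twice the Margin and Logarithmic Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggressive MIRA (AMIRA) is known to reach a fraction $\frac{1-\epsilon}{2-\epsilon}$ of the optimal margin $\gamma$ within $\frac{2-\epsilon}{\epsilon}\frac{R^2}{\gamma^2}$ updates. We improve both bounds without changing the algorithm. For every separable dataset, binary or multiclass, we show that $O(\frac{R^2}{\gamma^2}\log\frac1\epsilon)$ epochs suffice, and we prove a data-dependent ratio between one and two times the known one. For $N$ examples drawn from a regular distribution in $n$ dimensions, the ratio doubles to $\frac{1-\epsilon}{1-\epsilon/2+O(n/N)}$ and the number of *updates* falls to $O(\frac{R^2}{\gamma^2}\log\frac1\epsilon)$, even if an adversary orders every epoch. For large samples this proves the $1-\epsilon$ ratio previously seen only in experiments. We also show that both the doubled ratio and the logarithmic update bound require some condition on the data.

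## 1. Introduction

A support vector machine (Cortes & Vapnik, 1995) finds the separator with the largest geometric margin $\gamma$ by solving a quadratic program over the whole training set. Perceptron-like algorithms approximate this separator one example at a time. Their cost is measured in updates, in units of $R^2/\gamma^2$, where $R$ is the radius of the data.

To reach margin $(1-\epsilon)\gamma$, ROMMA (Li & Long, 2002) and ALMA (Gentile, 2001) use $O(1/\epsilon^2)$ such units; Ho-Nguyen et al. (2025) give a translation-invariant relative. Weight shrinking uses $O(\frac1\epsilon\log\frac1\epsilon)$ when $\gamma$ is approximately known (Panagiotakopoulos & Tsampouka, 2012). Gilbert's batch algorithm uses $O(1/\epsilon)$, which matches the worst-case number of support vectors needed (Gärtner & Jaggi, 2009). Batch variants with away steps converge linearly, but at a rate governed by an additional condition number (Lacoste-Julien & Jaggi, 2015).

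Zhao & Huang (2013) introduced the simpler AMIRA, which interpolates between MIRA (Crammer & Singer, 2003) and Passive-Aggressive (PA) learning (Crammer et al., 2006). They proved an $O(1/\epsilon)$ rate with a ratio that never exceeds $\frac12$, although they measured ratios of at least $1-\epsilon$ on synthetic data. The same factor of two appears in the later analysis of sequential margin projections by Evron et al. (2023).

*Table 1. Approximation ratios and numbers of updates, in units of $R^2/\gamma^2$. The quantity $\kappa\le1-\epsilon/2$ is defined in Theorem 2.*

| Algorithm | data | approx. ratio | updates |
|---|---|---|---|
| ALMA, ROMMA | any | $1-\epsilon$ | $O(1/\epsilon^2)$ |
| shrinking, $\gamma$ known | any | $1-\epsilon$ | $O(\frac1\epsilon\log\frac1\epsilon)$ |
| Gilbert (batch) | any | $1-\epsilon$ | $O(1/\epsilon)$ |
| AMIRA (Zhao & Huang) | any | $\frac{1-\epsilon}{2-\epsilon}$ | $\frac{2-\epsilon}{\epsilon}$ |
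| AMIRA, Theorem 2 | any | $\frac{1-\epsilon}{1-\epsilon/2+\kappa}$ | $\frac{1-\epsilon/2+\kappa}{\epsilon}$ |
| AMIRA, Theorem 4 | random | $\frac{1-\epsilon}{1-\epsilon/2+O(n/N)}$ | $O(\log\frac1\epsilon)$ |

We explain this gap between theory and experiment (see Table 1). Our contributions are as follows.

1. On every separable dataset, AMIRA stops within $O(\frac{R^2}{\gamma^2}\log\frac1\epsilon)$ epochs, whatever the number of examples (Theorem 1).
2. On every separable dataset, we prove a margin bound that is never worse than Zhao & Huang's. It approaches twice theirs when all separators are nearly parallel and few examples lie near the boundary (Theorem 2).
3. Our main result concerns random data (Theorem 4). There the ratio doubles up to an $O(n/N)$ term, and $O(\frac{R^2}{\gamma^2}\log\frac1\epsilon)$ updates suffice. The logarithm is tight for $\epsilon\ge n/N$, and for spherical data the constants do not depend on the dimension.
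4. In the worst case, each of the two original bounds is asymptotically attained, so the $1-\epsilon$ ratio is false in general (Theorem 3).

We know of no earlier guarantee above $\frac12$ for AMIRA or PA.

## 2. The Algorithm

We recall the algorithm of Zhao & Huang in a notation that covers all its variants, and then record what one update does.

### 2.1. Binary and Multiclass AMIRA

Each example $(x_i,y_i)$, $1\le i\le N$, defines a finite set $X_i$ of *constraint vectors*. In the binary case $X_i=\{y_ix_i\}$. In the multiclass case the weight vector has one block per label, and $X_i$ has one vector for each wrong label $y$. That vector holds $x_i$ in block $y_i$, holds $-x_i$ in block $y$, and is zero elsewhere.

**Algorithm 1** $k$-best AMIRA$_\epsilon$, for $0<\epsilon<1$

> $w\leftarrow0$
> **repeat** (one *epoch*): visit each example $i$ once, in any order, and
> - among the $k$ vectors $\phi\in X_i$ with smallest $w\cdot\phi$, keep those with $w\cdot\phi\le1-\epsilon$;
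> - if any are kept, *update* $w$ to the nearest $w'$ with $w'\cdot\phi\ge1$ for all kept $\phi$;
>
> **until** an epoch makes no update.

The order may change from epoch to epoch and may depend on the data. We pad a finished run with empty epochs.

### 2.2. Properties of an Update

Let $R=\max_\phi\|\phi\|$, and let the unit vector $u$ attain the optimal margin $\gamma=\max_{\|u\|=1}\min_\phi u\cdot\phi>0$. By duality, $\gamma u$ is a convex combination of constraint vectors. We write $\beta=1-\epsilon/2$.

By the KKT conditions, an update has the form $w'=w+\sum_\phi\eta_\phi\phi$, summed over the kept vectors, with $\eta_\phi\ge0$ and $w'\cdot\phi=1$ whenever $\eta_\phi>0$. We call $d=\sum\eta_\phi$ its *mass* and $\|w'-w\|^2$ its *energy*. It changes each functional margin by at most $R^2d$, so $d\ge\epsilon/R^2$. Its energy is $\sum\eta_\phi(1-w\cdot\phi)\ge\epsilon d$. Hence, for every vector $v$,

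$$\|w'-v\|^2-\|w-v\|^2=2\sum_\phi\eta_\phi(1-v\cdot\phi)-\|w'-w\|^2\le2\sum_\phi\eta_\phi(\beta-v\cdot\phi).\tag{1}$$

Let $w_p$ be the weight vector at the start of epoch $p=0,1,\dots$, and let $w_\infty$ be the output. Let $D_p$ and $E_p$ be the total mass and energy of epoch $p$. As in analyses of gradient descent (Soudry et al., 2018), we separate the component along $u$:

$$w_p=s_pu+z_p,\qquad z_p\perp u,\qquad\sigma_p=s_{p+1}-s_p\ge\gamma D_p.$$

By Eq. 1, the distance from $w$ to $\beta u/\gamma$ never increases. This is the Fejér monotonicity of relaxation methods (Agmon, 1954; Motzkin & Schoenberg, 1954). Together with Eq. 1 for $v=0$, it gives

$$\|w_p\|^2\le\frac{2\beta s_p}{\gamma},\qquad\|w_p\|\le\frac{2\beta}{\gamma},\qquad\|w_p\|^2+\sum_{q<p}E_q\le\frac{2s_p}{\gamma}.\tag{2}$$

At termination every functional margin exceeds $1-\epsilon$. So the geometric margin is at least $(1-\epsilon)/\|w_\infty\|$, and $\gamma s_\infty\ge1-\epsilon$.

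## 3. Convergence and Margin Analysis

Theorems 1 and 2 hold for every separable dataset and for binary, 1-best and $k$-best AMIRA. We treat convergence first, then the margin, and then the worst case.

### 3.1. Convergence of AMIRA

**Lemma 1.** *For every epoch $p$ and constraint vector $\phi$, we have $R^2D_p\ge1-\epsilon-w_p\cdot\phi$.*

*Proof.* Let $\phi\in X_i$. Let $w$ be the weight vector when $i$ is visited, and let $D$ be the mass spent earlier in the epoch. Then $w\cdot\phi\le w_p\cdot\phi+R^2D$. If the visit makes no update, then $w\cdot\phi>1-\epsilon$ and we are done. Otherwise the update lifts the smallest functional margin in $X_i$ to at least 1. Its mass $d$ then satisfies $R^2d\ge1-w\cdot\phi$, and $D+d\le D_p$. □

**Theorem 1** (convergence). *The number of updates made after the first $p$ epochs is at most*

$$\frac{R^2}{\gamma^2}\left[1+\frac{2(1-\epsilon)}{\epsilon}\Big(1-\frac{\gamma^2}{2R^2}\Big)^{p}\right].$$

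*In particular, at most $\frac{R^2}{\gamma^2}(2\ln\frac1\epsilon+4)$ epochs contain an update.*

*Proof.* Suppose updates of total mass $S$ lead from $w_p$ to $w$. By Eq. 1,

$$\gamma^2S^2\le\|w-w_p\|^2\le2S\big(\beta-\min_\phi w_p\cdot\phi\big).$$

Write $S_p=\sum_{q\ge p}D_q$. Taking $p=0$ gives $\gamma^2S_0\le2-\epsilon$, so the run is finite. For general $p$, Lemma 1 gives

$$\gamma^2S_p-\epsilon\le2R^2D_p=2R^2(S_p-S_{p+1}).$$

This rearranges to $\gamma^2S_{p+1}-\epsilon\le(1-\frac{\gamma^2}{2R^2})(\gamma^2S_p-\epsilon)$. At most $R^2S_p/\epsilon$ updates remain after $p$ epochs, which proves the first claim. For $p=\lceil2\frac{R^2}{\gamma^2}\ln\frac1\epsilon\rceil$, at most $3R^2/\gamma^2$ remain, which proves the second. □

The case $p=0$ is exactly the bound of Zhao & Huang. Linear convergence of relaxation methods is classical (Goffin, 1980; Mandel, 1984). What Theorem 1 adds is a rate per epoch that is free of $N$. The cyclic bound of Evron et al. (2023) needs a number of epochs proportional to $NR^2/\gamma^2$ to halve the error.

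### 3.2. Margin Analysis

Call example $i$ *near* if $u\cdot\phi<64\gamma$ for some $\phi\in X_i$, and let

$$A=\sum_{i\text{ near}}\|x_i\|^{-2},\qquad m=R^2A\ge1,\qquad F_p=E_p+\frac{\sigma_p}{16\gamma}.$$

For binary examples of equal norm, $m$ is the number of near examples.

An update of mass $d$ on example $i$ has energy at least $d^2\|x_i\|^2$; in the multiclass case, consider block $y_i$. By Cauchy–Schwarz, the near examples therefore receive mass at most $\sqrt{AE_p}\le A+E_p/4$ in epoch $p$. The others receive at most $\sigma_p/(64\gamma)$. Thus

$$D_p\le A+F_p/4.\tag{3}$$

Call epoch $p$ *quiet* if $F_p\le4A$. The next lemma shows that it is enough to control $z_p$ in quiet epochs.

**Lemma 2.** *Suppose $\|z_p\|\le Z$ for every quiet epoch $p$, and let $Y=\sqrt{Z^2+2A}$.*

*(a) If $(\gamma s_{p+1})^2\ge\beta/2$, then $\|z_{p+1}\|^2+\frac12(s_{p+1}^2-s_p^2)\le Y^2$.*

*(b) $\|w_\infty\|\le\beta/\gamma+Y$.*

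*Proof.* Rescale the data so that $\gamma=1$, and consider the potential

$$\Psi_p=\|w_p\|^2-\tfrac12s_p^2=\|z_p\|^2+\tfrac12s_p^2.$$

(a) For any epoch $q$ with $s_{q+1}\ge\frac18$, Eqs. 1 and 3 give

$$\Psi_{q+1}-\Psi_q=2D_q-E_q-\tfrac12(s_q+s_{q+1})\sigma_q\le2D_q-F_q\le2A-\tfrac12F_q.$$

So such an epoch raises $\Psi$ only if it is quiet, and then by at most $2A$.

Let $p_0\le p$ be the first epoch with $s_{p_0+1}\ge\frac18$. By Eq. 2, $\Psi_{p_0}\le2\beta s_{p_0}<\beta/4\le\Psi_{p+1}$. Hence some epoch in $[p_0,p]$ is quiet. If $q$ is the last one, then $\Psi_{p+1}\le\Psi_q+2A\le Y^2+\frac12s_p^2$, as claimed.

(b) If $s_\infty<\beta$, note that the final empty epoch is quiet, so $\|w_\infty\|\le\beta+Z$. Otherwise choose $p$ with $s_p<\beta\le s_{p+1}$. Since $s_{p+1}\le2\beta$, we have $(s_{p+1}-\beta)^2\le\frac12(s_{p+1}^2-\beta^2)$. Part (a) applies because $\beta\ge\frac12$, and yields $\|w_{p+1}-\beta u\|\le Y$. This distance never increases afterwards. □

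Assume the constraint vectors span at least two dimensions; otherwise the output is trivially optimal. Let $\theta\le\pi/2$ be the largest angle between $u$ and a nonzero $v$ in their span that satisfies $v\cdot\phi\ge0$ for all $\phi$. Every $v$ within angle $\arctan(\gamma/R)$ of $u$ qualifies, so $\tan\theta\ge\gamma/R$.

**Theorem 2** (margin approximation). *Let $\kappa=\min\{1-\epsilon/2,\ 5m\tan\theta\}$. AMIRA stops after at most $\frac{1-\epsilon/2+\kappa}{\epsilon}\frac{R^2}{\gamma^2}$ updates, with geometric margin at least*

$$\frac{1-\epsilon}{1-\epsilon/2+\kappa}\,\gamma.$$

*Proof.* There are at most $R^2s_\infty/(\gamma\epsilon)$ updates, so both claims follow from $\gamma\|w_\infty\|\le\beta+\kappa$. For $\kappa=\beta$ this is Eq. 2, so we may assume $\theta<\pi/2$.

Take a quiet epoch $p$ with $z_p\ne0$. By Eq. 3, $R^2D_p\le2m$. Set $s'=\|z_p\|\cot\theta$. The vector $v=s'u+z_p$ makes angle $\theta$ with $u$. Some $\phi$ must have $v\cdot\phi\le0$, since otherwise lowering $s'$ slightly would contradict the maximality of $\theta$.

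If $s'>s_p$, then $w_p\cdot\phi\le-\gamma(s'-s_p)$, and Lemma 1 gives $\gamma(s'-s_p)\le2m$. So in all cases $\gamma s'\le2+2m\le4m$. We may therefore take $Z=4m\tan\theta/\gamma$ in Lemma 2. Then

$$(\gamma Y)^2=16m^2\tan^2\theta+2m\gamma^2/R^2\le(5m\tan\theta)^2.\qquad\square$$

### 3.3. The Worst Case

**Theorem 3** (tightness). *Fix $\epsilon$. For each statement below there is a family of binary datasets, with $\gamma/R\to0$, on which it holds in cyclic order.*

1. *We have $\kappa\to0$, the margin ratio tends to $\frac{1-\epsilon}{1-\epsilon/2}$, and AMIRA takes $(\frac14+o(1))\frac{R^2}{\gamma^2}\ln\frac2\epsilon$ epochs.*
2. *AMIRA makes $(1-o(1))\frac{2-\epsilon}{\epsilon}\frac{R^2}{\gamma^2}$ updates.*
3. *The margin ratio tends to $\frac{1-\epsilon}{2-\epsilon}$.*

*Proof.* Let $\rho=\sqrt{1-\gamma^2}$ and $\gamma\to0$.

1. Take the two vectors $(\gamma,\pm\rho)$, for which $m=2$ and $\tan\theta=\gamma/\rho$. With $r=1-2\gamma^2$, the values of $1-w\cdot\phi$ at successive visits are $1,\ 1+r,\ (1+r)r,\ (1+r)r^2,\dots$ until one falls below $\epsilon$. This gives the number of epochs. The final functional margins are $1$ and $1-\epsilon+o(1)$, so $\gamma\|w_\infty\|\to\beta$.

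2. We choose points on the circle $\{(\gamma,a):a\in\mathbb R^2,\|a\|=\rho\}$, a configuration that Evron et al. (2023) use to study forgetting. Start with any point. While some point has $w\cdot\phi\le1-\epsilon$, append one with $w\cdot\phi=1-\epsilon$ and update. Such a point exists by continuity, since the previous point has functional margin 1.

   After $t$ updates the total mass is $S=1+(t-1)\epsilon$, and $w=(\gamma S,z)$ with
   $$\|z\|^2=S(2\beta-\gamma^2S)-(1-\epsilon).$$
   So $\gamma^2S<2\beta$ and the process stops. At that time $\gamma^2S-\rho\|z\|>1-\epsilon$, whence $\|z\|\le2/\rho$ and $S\ge(1-\epsilon)/\gamma^2$. The display then forces $\gamma^2S\to2\beta$. Finally, append the point of the circle opposite the first one. It causes no update and makes the optimal margin exactly $\gamma$.

3. In the last construction $\gamma\|w_\infty\|\to2\beta$. Also $z\ne0$ for small $\gamma$, because $\gamma^2S>1$ while some functional margin equals 1. Append $(\gamma,-\lambda z)$, with $\lambda$ chosen to make its functional margin $1-\epsilon+\gamma$. This changes neither the run nor the optimal margin. □

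## 4. Synthetic Data

We now analyze binary AMIRA on $N$ independent examples in $\mathbb R^n$, $n\ge2$, labeled by $y=\operatorname{sign}(\bar u\cdot x)$ for a fixed unit vector $\bar u$. Write $yx=h\bar u+a$ with $a\perp\bar u$. For $K\ge1$, call the distribution *$K$-regular* if the following hold for every unit vector $e\perp\bar u$:

- **(R1)** $\sqrt n/K\le\|x\|\le K\sqrt n$;
- **(R2)** $\mathbb E[\exp((e\cdot a)^2/K^2)\mid h]\le2$;
- **(R3)** $\Pr(h\le r)\le Kr$ for all $r>0$;
- **(R4)** $\Pr(h\le r,\ e\cdot a\le-1/K)\ge r/K$ for $0<r\le1/K$.

The uniform distribution on the sphere of radius $\sqrt n$ is regular with a universal $K$. Indeed, $\Pr(h\le r)$ has order $r$ for $r\le1$. Given $h$, the vector $a$ is uniform on a sphere of radius $\sqrt{n-h^2}$. So $e\cdot a$ is symmetric and subgaussian, with variance at least 1 when $h\le1$, and (R4) follows from the Paley–Zygmund inequality. Section 4.4 treats cubes.

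Fix a failure probability $\delta$. Below, $f\lesssim g$ means $f\le Cg$ with $C$ depending only on $K$ and $\delta$.

### 4.1. Geometry of the Sample

Number the constraint vectors $\phi_i=h_i\bar u+a_i$ so that $h_1\le\dots\le h_N$. This numbering is unrelated to the visiting order. Let $M$ be the matrix with columns $a_i$, and let $M_I$ consist of the columns in $I$. Matrix norms are spectral. We measure an index set by

$$\ell(I)=\Big(\sum_{i\in I}i\Big)^{1/2},\qquad\text{so that }|I|\le\sqrt2\,\ell(I).$$

**Lemma 3.** *There is $L=L(K,\delta)$ with the following property. If $\tau=Ln/N\le1/(2K)$, then with probability at least $1-\delta$:*

*(a) $h_i\gtrsim i/N$ for all $i$;*

*(b) for every unit $e\perp\bar u$, at least $n$ examples have $h_i\le\tau$ and $e\cdot a_i\le-1/K$;*

*(c) $\|M_I^\top M_J\|\lesssim\sqrt{\ell(I\cup J)}\,\|M_J\|$ for all disjoint $I,J$.*

*Proof.* We make each failure probability at most $\delta/3$.

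(a) By (R3), $\Pr(h_i\le ci/N)\le\binom Ni(Kci/N)^i\le(3Kc)^i$. Sum over $i$ and take $c$ small.

(b) The number $n'$ of examples with $h\le\tau$ is binomial with mean at least $Ln/K$. By Chebyshev's inequality, $n'\ge Ln/(2K)$ except with probability $4K/L$. Conditionally on $h\le\tau$, each halfspace $\{e\cdot a\le-1/K\}$ has probability at least $K^{-2}$, by (R3) and (R4).

For $n'$ independent samples and a class of VC dimension at most $n+1$, the expected largest gap between frequency and probability is $O(\sqrt{n/n'})$ (Vershynin, 2018, Theorem 8.3.23). For large $L$, Markov's inequality makes this gap at most $K^{-2}/2$ with the required probability. Each halfspace then contains at least $Ln/(4K^3)\ge n$ of these examples.

(c) We use a conditioning argument familiar from matrices with independent columns (Adamczak et al., 2011). Condition on all the $h_i$; the $a_i$ remain independent. Fix disjoint $I,J$ with $\ell(I\cup J)^2=r$. Fix also a point $b$ in a $\frac12$-net of the unit sphere of $\mathbb R^J$ that has at most $5^{|J|}$ points. Conditioning further on $M_J$, (R2) and Markov's inequality give

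$$\Pr\big(\|M_I^\top M_Jb\|^2>K^2\Lambda\sqrt r\,\|M_Jb\|^2\big)\le2^{|I|}\exp(-\Lambda\sqrt r).$$

With $\lambda=1/\sqrt r$, the number of sets of positive integers with sum $r$ is at most

$$\exp(\lambda r)\prod_{i\ge1}\big(1+\exp(-\lambda i)\big)\le\exp(\lambda r+1/\lambda)=\exp(2\sqrt r).$$

Summing over sets, their splittings into $I$ and $J$, and net points gives failure probability at most $\sum_{r\ge1}7^{\sqrt{2r}}\exp((2-\Lambda)\sqrt r)$. This is below $\delta/3$ for large $\Lambda$. Passing from the net to the sphere costs a factor of 2. □

From now on we assume this event, and all arguments are deterministic. Apply (b) with $e$ along the part of a separator orthogonal to $\bar u$. This shows that every separator lies within angle $\arctan(K\tau)$ of $\bar u$ and has geometric margin at most $\tau$. In particular,

$$\gamma\le\tau,\qquad\|u-\bar u\|\le K\tau\le\tfrac12,\qquad N\lesssim n/\gamma.\tag{4}$$

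Given a visiting order, let $T_{ij}=a_i\cdot a_j$ if $j$ is visited before $i$, and let $T_{ij}=0$ otherwise. Truncating a general Gram matrix in this way can increase its norm by a logarithmic factor (Oswald, 1994; Oswald & Zhou, 2015). We combine the usual dyadic splitting with Lemma 3(c) to avoid that loss for all orders at once. For nonnegative $b\in\mathbb R^N$, define

$$B(b)=\sum_i\sqrt{i/n}\;b_i,\qquad H(b)=\sum_i\frac{h_i}{\tau}b_i,\qquad\nu(b)=\sqrt n\,\|b\|+B(b).$$

**Lemma 4.** *For every order, all index sets $I,J$, and all nonnegative vectors $b,d$:*

*(a) $\|T_{IJ}\|\lesssim\sqrt{\ell(I\cup J)}\,\|M_J\|$ and $\|M_J\|\lesssim\sqrt{n+\ell(J)}$;*

*(b) $\|Mb\|\lesssim\nu(b)$, $\ \|(Td)_I\|\lesssim\sqrt{n+\ell(I)}\,\nu(d)$, and $|b\cdot Td|\lesssim\nu(b)\nu(d)$.*

*Proof.* (a) List $V=I\cup J$ in visiting order. Choose $j\in V$ so that the part $V'$ before $j$ and the part $V''$ after $j$ each carry at most half the index sum of $V$.

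Outside $V'\times V'$ and $V''\times V''$, the nonzero entries of $T_{IJ}$ lie in the rectangles $V''\times(V'\cup\{j\})$ and $\{j\}\times V'$. Each rectangle is a block $M_{I'}^\top M_{J'}$ with $I',J'\subseteq V$ disjoint and $J'\subseteq J$. By Lemma 3(c), its norm is $\lesssim\sqrt{\ell(V)}\|M_J\|$.

Now recurse on $V'$ and $V''$. The sets at depth $r$ are disjoint and have $\ell\le2^{-r/2}\ell(V)$. Their rectangles therefore form a block-diagonal matrix of norm $\lesssim2^{-r/4}\sqrt{\ell(V)}\|M_J\|$. Summing over $r$ gives the first bound. For the second, use

$$M_J^\top M_J=\operatorname{diag}(\|a_j\|^2)+T_{JJ}+T_{JJ}^\top,\tag{5}$$

which implies $\|M_J\|^2\lesssim n+\sqrt{\ell(J)}\|M_J\|$.

(b) We use a weighted sparsity argument in the style of Rauhut & Ward (2016). Call $J$ *small* if it is a singleton or $\ell(J)^2\le2n^2$. By (R1) and (a), small sets have $\|M_J\|\lesssim\sqrt n$. We claim:

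$$\text{if }\|f_J\|\le\alpha\sqrt n\text{ for all small }J,\text{ then }|b\cdot f|\le\alpha\,\nu(b).\tag{6}$$

To see this, let $J=\{i:f_i^2>\alpha^2i/n\}$. The hypothesis for singletons gives $i<n^2$ on $J$. If $J$ were not small, it would have a subset $J'$ with index sum in $[n^2,2n^2]$. That subset would be small with $\|f_{J'}\|^2>\alpha^2n$, a contradiction. So $J$ contributes at most $\alpha\sqrt n\|b\|$ to $|b\cdot f|$, and its complement contributes at most $\alpha B(b)$.

We apply Eq. 6 three times.

1. Taking $f=M^\top e$ for unit vectors $e$ bounds $\|Mb\|$.
2. Take $f=T^\top v$ for a unit vector $v$ supported on $I$. For small $J$ we have $\|f_J\|\lesssim\sqrt{n+\ell(I)}\sqrt n$. This follows from (a), or from $|f_j|\le\|a_j\|\|M_I\|$ for singletons. This bounds $\|(Td)_I\|$.
3. Take $f=Td$. For small $J$ we have $\|f_J\|\lesssim\sqrt n\,\nu(d)$. This follows from step 2, or for a singleton $\{i\}$ from step 1 applied to the entries of $d$ visited before $i$. This bounds $|b\cdot Td|$. □

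**Lemma 5.** *For $b\ge0$ and $g=\sum_ib_i\phi_i$,*

$$\nu(b)+H(b)\ \lesssim\ \sqrt n\,\|b\|+\frac{u\cdot g}{\gamma}\ \lesssim\ \frac{\|g\|}{\gamma}.$$

*Proof.* Assume $b\ne0$. Write $B=B(b)$, $H=H(b)$ and $W=u\cdot g/\gamma\ge\|b\|_1$. By Lemma 3(a) and Cauchy–Schwarz,

$$B\lesssim\sqrt{\|b\|_1H}\le\sqrt{WH}.\tag{7}$$

1. Since $g=\tau H\bar u+Mb$, Eq. 4 gives $\tau W\ge u\cdot g\ge\tau H/2-K\tau\|Mb\|$. By Lemma 4(b), $H\lesssim W+\sqrt n\|b\|+\sqrt{WH}$. Hence $H\lesssim W+\sqrt n\|b\|$, and Eq. 7 gives the same bound for $B$. This is the first inequality.

2. Since $\tau H\le\|g\|$, each of $W,H,B$ is $\lesssim\|g\|/\gamma$. It remains to bound $\sqrt n\|b\|$. For a small constant $c$, let $J=\{i:b_i>B\sqrt{i/n}/(cn)\}$, and split $b=b'+b''$ into its parts on and off $J$. The definition of $B$ gives $\ell(J)^2\le cn^2$ and $n\|b''\|^2\le B^2/c$.

   By Lemma 4(a) we can fix $c$ so that $2\|T_{JJ}\|\le n/(2K^2)$. Then (R1) and Eq. 5 give
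   $$\frac n{K^2}\|b'\|^2\le\sum_{i\in J}b_i^2\big(h_i^2+\|a_i\|^2\big)\le(\tau H)^2+\|Mb'\|^2+\frac n{2K^2}\|b'\|^2.$$
   Finally, $\|Mb'\|\le\|g\|+\|Mb''\|\lesssim\|g\|+B$. So $\sqrt n\|b\|\lesssim\|g\|+B\lesssim\|g\|/\gamma$. □

### 4.2. Analysis of One Epoch

Let $U_p$ be the number of updates in epoch $p$. We measure the size of that epoch by $\mu_p$, and the work remaining by $P_p$:

$$\mu_p=\sqrt{E_p}+\sigma_p/\gamma,\qquad P_p=\|w_\infty-w_p\|^2+\sum_{q\ge p}E_q.$$

**Lemma 6.** *For every epoch $p$:*

*(a) $\|z_p\|\lesssim\tau/\gamma+\mu_p$;*

*(b) $\gamma s_pU_p\lesssim n(1+\mu_p)$;*

*(c) $\gamma\sqrt{P_p}\lesssim\epsilon+\mu_p$.*

*Proof.* Let $d_i$ be the mass given to example $i$ in this epoch, and let $T$ correspond to its order. By (R1) and Lemma 5, $\nu(d)+H(d)\lesssim\mu_p$. Just after its visit, example $i$ has functional margin at least $1-\epsilon$. Therefore

$$1-\epsilon-w_p\cdot\phi_i\le h_i\,\tau H(d)+(Td)_i+d_i\|a_i\|^2.$$

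Multiply by any $b_i\ge0$ and sum. Lemma 4(b) gives

$$\sum_ib_i(1-\epsilon-w_p\cdot\phi_i)\lesssim\big(\nu(b)+H(b)\big)\mu_p.\tag{8}$$

Write $w_p=\bar s\bar u+\bar z$ with $\bar z\perp\bar u$. Here $0\le\bar s\le2/\gamma$.

(a) By Lemma 3(b), there are $n$ examples with $h_i\le\tau$ and $w_p\cdot\phi_i\le\tau\bar s-\|\bar z\|/K$. Put $b_i=1/n$ on these examples and zero elsewhere. Then $H(b)\le1$, and $\nu(b)\lesssim1$ by the first inequality in Eq. 7. So Eq. 8 yields $\|\bar z\|\lesssim\tau/\gamma+\mu_p$. The claim follows from $\|z_p\|\le\|w_p-\bar su\|\le\|\bar z\|+K\tau\bar s$.

(b) Let $I$ be the set of updated examples and $\ell=\ell(I)$, so that $U_p\le\sqrt2\,\ell$. If $\ell<n$, then $\bar sU_p\lesssim n/\gamma$. Suppose instead that $\ell\ge n$. Each $i\in I$ triggered an update, so $\bar sh_i+\bar z\cdot a_i+(Td)_i\le1$. Summing over $I$ and using Lemmas 3(a) and 4, we get

$$\bar s\,\ell^2/N\lesssim U_p+\sqrt{U_p\ell}\,\big(\|\bar z\|+\mu_p\big)\lesssim\ell\,(\tau/\gamma+\mu_p).$$

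By Eq. 4, in both cases $\bar sU_p\lesssim(n/\gamma)(1+\mu_p)$. Also $|s_p-\bar s|U_p\le(2K\tau/\gamma)N\lesssim n/\gamma$.

(c) Let $b_i$ be the total mass given to example $i$ from epoch $p$ on. Then $g=\sum_ib_i\phi_i=w_\infty-w_p$, and $\|b\|_1\le\|g\|/\gamma$. By Eq. 1 with $v=w_p$, then Eq. 8 and Lemma 5,

$$P_p=2\sum_ib_i(1-w_p\cdot\phi_i)\lesssim(\epsilon+\mu_p)\|g\|/\gamma\le(\epsilon+\mu_p)\sqrt{P_p}/\gamma.\qquad\square$$

### 4.3. Margin and Number of Updates

**Theorem 4** (AMIRA on random data). *For every $K$ and $\delta$ there is a constant $C$ with the following property. Draw $N\ge Cn$ examples from a $K$-regular distribution. With probability at least $1-\delta$, simultaneously for all $\epsilon\in(0,1)$ and all visiting orders:*

1. *the final geometric margin of binary AMIRA is at least*
$$\frac{1-\epsilon}{1-\epsilon/2+Cn/N}\,\gamma;$$
2. *the number of updates is at most $C\frac{R^2}{\gamma^2}\ln\frac2\epsilon$;*
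3. *if $n/N\le\epsilon\le1/C$, the number of updates is at least $\frac1C\frac{R^2}{\gamma^2}\ln\frac1\epsilon$.*

*Proof.* By (R1), $R^2$ and $n$ agree up to constant factors.

**1. Margin.** Let $I$ be the set of near examples, and apply Lemma 5 to its indicator vector $b$. This gives

$$\ell(I)^2/n\lesssim H(b)\lesssim\sqrt{n|I|}+|I|\lesssim n+\ell(I).$$

Hence $|I|\lesssim\ell(I)\lesssim n$, and $A\lesssim1$ by (R1). Quiet epochs therefore have $\mu_p\lesssim1$. By Lemma 6(a) and $\tau\ge\gamma$, Lemma 2 applies with $Y\lesssim\tau/\gamma$. It yields $\gamma\|w_\infty\|\le\beta+Cn/N$.

**2. Upper bound.** We may assume that $\epsilon\le\frac12$ is below a small constant, since otherwise Theorem 1 suffices. We first find a time after which few updates remain, and then count the updates before it.

*The remaining work decays.* For every integer $\Delta\ge\gamma^{-2}$, Cauchy–Schwarz gives

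$$\sum_{q=p}^{p+\Delta-1}\mu_q\le\sqrt{\Delta P_p}+\sqrt{P_p}/\gamma\le2\sqrt{\Delta P_p}.\tag{9}$$

So one of these epochs $q$ has $\mu_q^2\le4P_p/\Delta$. Take $\Delta=\lceil C_1/\gamma^2\rceil$ for a large constant $C_1$. By Lemma 6(c), that epoch has $P_q\le P_p/2+O(\epsilon^2/\gamma^2)$.

By Eq. 2, $P_0\le4/\gamma^2$. Repeating the halving step $\lceil2\log_2\frac1\epsilon\rceil$ times gives an epoch $p^*$ with

$$p^*\lesssim\gamma^{-2}\ln\tfrac2\epsilon,\qquad P_{p^*}\lesssim\epsilon^2/\gamma^2.$$

Each update has energy at least $\epsilon^2/R^2$, so only $O(R^2/\gamma^2)$ updates occur from epoch $p^*$ on.

For the epochs before $p^*$, define

$$Q_p=\frac{\epsilon}{\gamma^2}+\sum_{q<p}(1+\mu_q).$$

Eq. 9 with $p=0$ and $\Delta=\max\{p^*,\lceil\gamma^{-2}\rceil\}$ gives $Q_{p^*}\lesssim\gamma^{-2}\ln\frac2\epsilon$. Call epoch $p$ *early* if $\gamma s_p<\frac14$, and *late* otherwise.

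*Late epochs.* Lemma 6(b) gives $U_p\lesssim n(1+\mu_p)$. So the late epochs before $p^*$ make $\lesssim nQ_{p^*}$ updates, which is within the claimed bound.

*Early epochs.* These form an initial segment of the run. Since $\gamma s_\infty\ge\frac12$, they have $\gamma\sqrt{P_p}\ge\frac14$. As $\epsilon$ is small, Lemma 6(c) forces $\mu_p\gtrsim1$, and therefore $1+\mu_p\lesssim E_p+\sigma_p/\gamma$. By Eq. 2, $\sum_{q<p}(1+\mu_q)\lesssim s_p/\gamma$. Consequently

$$U_pQ_{p+1}\lesssim\frac{\epsilon U_p}{\gamma^2}+\frac{s_pU_p}{\gamma}+U_p(1+\mu_p)\lesssim\frac n{\gamma^2}(1+\mu_p).$$

The three terms are bounded using $\epsilon U_p\le R^2D_p\le R^2\mu_p$, Lemma 6(b), and $U_p\le N\lesssim n/\gamma^2$, respectively. Since $1+\mu_p=Q_{p+1}-Q_p$, we obtain

$$U_p\lesssim\frac n{\gamma^2}\Big(1-\frac{Q_p}{Q_{p+1}}\Big)\le\frac n{\gamma^2}\ln\frac{Q_{p+1}}{Q_p}.$$

The sum over early epochs before $p^*$ telescopes, and is $\lesssim\frac n{\gamma^2}\ln(Q_{p^*}/Q_0)\lesssim\frac n{\gamma^2}\ln\frac2\epsilon$.

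**3. Lower bound.** Here $\tau\lesssim\epsilon$. For $\xi\in[\epsilon,\frac14]$, let $p(\xi)$ be the first $p$ with $\gamma s_p\ge1-\xi$. Lemma 2(a) gives $\|z_{p(\xi)}\|\le Y$ and $\sigma_{p(\xi)-1}\le\sqrt2\,Y$. Hence

$$\|\gamma w_{p(\xi)}-(1-\xi)u\|\lesssim\epsilon.$$

Let $\xi\ge C_2\epsilon$ for a large constant $C_2$, and consider the updates leading from $w_{p(\xi)}$ to $w_{p(\xi/2)}$. They raise $\|w\|^2$ by $\gtrsim\xi/\gamma^2$, so by Eq. 1 their masses satisfy $\sum d\gtrsim\xi/\gamma^2$.

By Eq. 1 with $v=u/\gamma$, their total energy is at most $\|w_{p(\xi)}-u/\gamma\|^2$. So $n\sum d^2\lesssim\xi^2/\gamma^2$. Their number is therefore at least $(\sum d)^2/\sum d^2\gtrsim n/\gamma^2$. Summing over $\xi=\frac14,\frac18,\dots$ down to $C_2\epsilon$ completes the proof. □

**Corollary 1.** *In the setting of Theorem 4, if $N\ge2Cn/\epsilon$, then AMIRA reaches margin at least $(1-\epsilon)\gamma$ within $C\frac{R^2}{\gamma^2}\ln\frac2\epsilon$ updates.*

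We add two remarks.

1. At $\epsilon=0.1$, our guarantee tends to $0.947$ as $N/n$ grows, compared with the earlier $0.474$. Zhao & Huang report an average ratio of about $0.95$. Our constants are not optimized, so this comparison is asymptotic.
2. Condition (R1) is used only for the sampled points. Theorem 4 therefore also covers standard Gaussian examples, with a universal $K$ and an additional failure probability of $N\exp(-n)$.

### 4.4. About the Bias Term

Zhao & Huang's synthetic examples lie in a cube and are augmented with a constant feature. More generally, let $x=(x',1)$, where $x'$ is distributed on a convex body with a density between two positive constants. Suppose the labeling hyperplane meets the interior of the body. This distribution is $K$-regular, with $K$ depending on the body, the density and the hyperplane.

Conditions (R1)–(R3) follow from boundedness and the volume of a slab. For (R4), fix a closed ball within the hyperplane that lies in the interior of the body. Its augmented points span $\bar u^\perp$. By compactness there is $c>0$ such that every unit $e\perp\bar u$ has $|e\cdot x|\ge2c$ at one of these points.

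Shrinking $c$ if needed, the full-dimensional ball of radius $c$ around that point lies in the body. On this ball, $e\cdot x$ has constant sign and modulus at least $c$. The hyperplane cuts the ball into halves with opposite labels, so $e\cdot a=y\,(e\cdot x)\le-c$ on one half. For small $r$, the part of that half with $h\le r$ has probability at least a constant times $r$. This proves (R4).

Every separator lies within angle $K\tau$ of $\bar u$. Measuring margins in the unaugmented space therefore rescales all of them by the same factor, up to $1+O(n/N)$. So, with a larger constant, the ratio in Theorem 4 also holds against the SVM with an unregularized bias.

## 5. Conclusions and Future Work

The factor of two in AMIRA's margin guarantee and the factor $1/\epsilon$ in its update bound are both attained in the worst case. On regular random data with $N\gg n$, the first disappears and the second becomes $\log(1/\epsilon)$, under every visiting order. On arbitrary separable data, the number of epochs is logarithmic in $1/\epsilon$, and the margin improves whenever $m\tan\theta$ is small.

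Two questions remain open. We do not know whether the $O(n/N)$ term in Theorem 4 is sharp. We have also proved the logarithmic update bound only for binary classification, and its extension to $k$-best AMIRA is a natural next step.
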